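# A Converse to $O(1/T)$ Time-Average Convergence in Positive-Negative Definite Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bailey proved that alternating gradient descent has $O(1/T)$ time-average convergence in positive-negative definite network games, whatever small learning rates the individual agents select. We ask whether any other game has this property. For nondegenerate games with $k\ge2$ strategies per agent, we prove that on almost every network the answer is no: in every other game, some arbitrarily small learning rates cause exponential divergence. Among networks with no cycle shorter than ten, including all trees, the exceptions are exactly the caterpillars with at least three agents.

## 1 Introduction

We consider $N$ agents on a graph, each of whom solves
$$\max_{x_i\in\mathbb R^k}\Big\langle x_i,\sum_{j\ne i}A^{(ij)}x_j\Big\rangle, \tag{Network Game}$$
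where $A^{(ij)}=0$ unless $i$ and $j$ are adjacent. The game is zero-sum if $A^{(ij)}=-[A^{(ji)}]^\top$.

Continuous-time gradient descent conserves an energy in zero-sum network games [3], and alternating updates retain this property for two agents [2]. Bailey [1] extended the algorithm to networks and enlarged the class of games. In a *positive-negative definite* game, each agent's zero-sum payoff matrices are multiplied by a private positive-definite matrix. An energy is still conserved, and time-averaged strategies approach the set of Nash equilibria at rate $O(1/T)$. Each agent may select any sufficiently small learning rate without consulting the others.

Related work includes spectral conditions for two-agent games [4, 5] and the transfer of guarantees from scalar games to zero-sum networks [14]. So and Ma [12] study stability when every agent may use an arbitrary positive-definite preconditioner, and relate it to Pareto optimality. That is a stronger requirement than stability under one learning rate per agent. Asymptotic stability under one rate per block is the block $D$-stability of Khalil and Kokotović [9], and [10] surveys its variants. We know of no earlier converse to the multiagent theorem of [1].

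### 1.1 Our Motivations

Positive-negative definite games are the games in which a particular energy argument works, so it is natural to expect a better argument to cover more games. In robust control, a block-diagonal quadratic certificate is generally sufficient but not necessary for stability under structured uncertainty [11]. Here the gap looks large: each agent varies one number, while the certificate requires a $k\times k$ matrix per agent.

The network can close this gap. Each edge oscillates with $k$ frequencies. By adjusting their learning rates, the agents on three separate edges can bring any three of these oscillations, one per edge, into resonance. Slow agents between the edges then couple the oscillations. We show that stability forces this coupling to be reciprocal, and that reciprocity determines the positive-definite matrices.

### 1.2 Our Contributions

We prove the converse of Bailey's theorem for nondegenerate games on almost every network (Theorem 6.2). If such a game is not positive-negative definite, then alternating and optimistic gradient descent both diverge exponentially for some arbitrarily small learning rates (Corollary 8.1). Nondegeneracy is an explicit condition satisfied by almost every game and by almost every zero-sum game.

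For networks with at least three agents and no cycle shorter than ten, we give an exact answer: the converse holds if and only if the network is not a caterpillar (Theorem 6.3). On caterpillars, and more generally on bipartite permutation graphs, we construct open sets of games outside Bailey's class that have the same convergence guarantee (Theorem 7.2).

## 2 Preliminaries

The network $G$ is a connected simple graph, and every agent has $k\ge2$ strategies. Let $\bar A$ be the block matrix $(A^{(ij)})$. The Nash equilibria form $\ker\bar A$, and as in [1] we measure distance to equilibrium by $\|\bar Ax\|$.

For a walk $\pi=(i_0,\dots,i_\ell)$, let $|\pi|=\ell$, let $\bar\pi$ be its reverse, and let $A_\pi=A^{(i_0i_1)}\cdots A^{(i_{\ell-1}i_\ell)}$, with $A_\pi=I$ if $\ell=0$. For an edge $ij$, let $X_{ij}=-A^{(ij)}A^{(ji)}$. We write $\mathbf i=\sqrt{-1}$ and count $0$ as imaginary.

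A *caterpillar* is a tree whose non-leaves form a path. A *spider* is the seven-vertex tree with three legs of length two. A tree is a caterpillar exactly when it contains no spider.

**Definition 2.1.** A game is *positive-negative definite* if there are symmetric positive-definite matrices $R_i$ with $R_iA^{(ij)}=-[R_jA^{(ji)}]^\top$ on every edge.

This is the definition in [1], with $P_i=R_i^{-1}$ absorbed into the payoff matrices.

### 2.1 Alternating Gradient Descent

For learning rates $\eta=(\eta_1,\dots,\eta_N)$, let $D_\eta=\operatorname{diag}(\eta_1I,\dots,\eta_NI)$. The algorithm of [1] gives every agent a duplicate and updates
$$x^t=x^{t-1}+D_\eta\bar Ay^{t-1},\qquad y^t=y^{t-1}+D_\gamma\bar Ax^t. \tag{AltGD}$$
Summing the updates gives
$$\bar A\,\frac1T\sum_{t=0}^{T-1}y^t=\frac{D_\eta^{-1}(x^T-x^0)}T,\qquad \bar A\,\frac1T\sum_{t=1}^{T}x^t=\frac{D_\gamma^{-1}(y^T-y^0)}T.$$
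Thus $O(1/T)$ time-average convergence is equivalent to a bounded orbit.

**Definition 2.2.** A game is *robust* if (AltGD) has $O(1/T)$ time-average convergence from every initial condition for all sufficiently small positive $\eta,\gamma$. It is *neutral* if $D_\eta\bar A$ has only imaginary eigenvalues for every positive $\eta$.

Letting rates tend to zero shows that neutrality passes to the subgame on any set of agents.

**Proposition 2.3.** *Let $K=\begin{bmatrix}0&D_\eta\bar A\\ D_\gamma\bar A&0\end{bmatrix}$.*

1. *If $K$ is diagonalizable with imaginary eigenvalues for all positive $\eta,\gamma$, then the game is robust. This holds in every positive-negative definite game.*
2. *If the game is not neutral, then there is a positive $\eta^*$ such that, for every $h>0$, (AltGD) with $\eta=\gamma=h\eta^*$ diverges exponentially from almost every initial condition.*

*Proof.* Let $F$ be the linear map performing one iteration. It is a product of two shears, so $\det F=1$. Taking second differences in (AltGD) gives $F+F^{-1}=2I+K^2$. In particular, $F$ commutes with $K^2$.

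In the first case, $F$ is the identity on $\ker K^2=\ker K$. For small rates, every other eigenvalue of $K^2$ is $-s^2$ with $0<s<2$. On its eigenspace, $F^2-(2-s^2)F+I=0$. This polynomial has distinct roots of modulus one, so orbits are bounded. In a positive-negative definite game, with $R=\operatorname{diag}(R_i)$, the matrix $K$ is skew-adjoint for the inner product given by $\operatorname{diag}(D_\eta^{-1}R,D_\gamma^{-1}R)$.

In the second case, select $\eta^*$ violating neutrality. Then $K^2$ has an eigenvalue outside $(-\infty,0]$, so $F$ has an eigenvalue off the unit circle. Since $\det F=1$, it has one of modulus greater than one. ∎

### 2.2 Nondegenerate Games

**Definition 2.4.** A game is *nondegenerate* if the following hold.

- **(N1)** On each edge, $X_{ij}$ has $k$ distinct nonzero eigenvalues. We call its eigenvectors the *modes* of the edge at $i$.
- **(N2)** For each path $(i_0,\dots,i_m)$ with $m\ge2$, the matrix of $A_{(i_1,\dots,i_{m-1})}$, from the modes of the last edge at $i_{m-1}$ to the modes of the first edge at $i_1$, has no zero entry. For $m=4$, the same holds for $[A^{(i_2i_1)}]^{-1}A^{(i_2i_3)}$.
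- **(N3)** $\operatorname{tr}A_\pi\neq0$ for each odd cycle $\pi$.

If $X$ and $Y$ each have distinct eigenvalues, then $\Phi$ has no zero entry in their eigenbases exactly when the matrices $X^r\Phi Y^s$, $0\le r,s<k$, are linearly independent. Hence each condition says that a rational function of the payoffs is nonzero.

None of these functions vanishes on all zero-sum games, where the edge matrices can be selected independently and the modes of an edge can be any orthonormal basis. Therefore almost every game on $G$, and almost every zero-sum game on $G$, is nondegenerate.

**Definition 2.5.** A network is *rigid* if every nondegenerate neutral game on it is positive-negative definite. It is *flexible* if it carries a nonempty open set of robust games that are not positive-negative definite.

Robust games are neutral by Proposition 2.3, so no network is both. **Throughout Sections 3–6, the game is nondegenerate and neutral.** In particular, all edge matrices are invertible.

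## 3 Energy in 2-Agent Games

Call matrices $R$ and $R'$, placed at the two ends of a walk $\pi$, *compatible along $\pi$* if
$$RA_\pi=(-1)^{|\pi|}[R'A_{\bar\pi}]^\top. \tag{Compatibility}$$
Either matrix determines the other. Compatibility along two consecutive walks implies compatibility along their concatenation, provided the matrix at the junction is symmetric.

An *energy* of an edge $jl$ is a pair $(R_j,R_l)$ of symmetric positive-definite matrices compatible along that edge. Our goal is to select energies that agree wherever edges meet.

By neutrality of the 2-agent subgame, the eigenvalues of $X_{jl}$ are $\omega_a^2$ with $\omega_a>0$, for $a=1,\dots,k$. Let $p_a$ be real eigenvectors and let $q_a$ be the dual basis. Then
$$p_a'=A^{(lj)}p_a/\omega_a,\qquad q_a'=-[A^{(jl)}]^\top q_a/\omega_a$$
are the modes at $l$ and their dual basis.

**Lemma 3.1.** *The energies of $jl$ are the pairs $R_j=\sum_a\rho_aq_aq_a^\top$, $R_l=\sum_a\rho_aq'_aq_a'^\top$ with weights $\rho_a>0$. A symmetric positive-definite $R_j$ extends to an energy if and only if $R_jX_{jl}$ is symmetric.*

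*Proof.* For these pairs, both sides of (Compatibility) equal $-\sum_a\rho_a\omega_aq_aq_a'^\top$. Conversely, for any energy, $R_jX_{jl}=[A^{(lj)}]^\top R_lA^{(lj)}$ is symmetric. Since the $\omega_a$ are distinct, this symmetry is equivalent to the $p_a$ being $R_j$-orthogonal, which gives the stated form. ∎

Thus a single edge is rigid. To compare different edges, define vectors with components at $j$ and $l$ by
$$u_a=(p_a,-\mathbf ip'_a),\qquad w_a=(q_a,\mathbf iq'_a).$$
These are right and left eigenvectors of the 2-agent block of $\bar A$ for the eigenvalue $\mathbf i\omega_a$, and $w_a^\top u_a=2$. At either endpoint $s$, an energy satisfies
$$u_{a,s}^*R_s=\rho_aw_{a,s}^\top. \tag{1}$$

Now let $e$ and $f$ be the first and last edges of a path with at least two edges. Let $\pi$ be the part between them, running from $j\in e$ to $j'\in f$, possibly with $j=j'$. For modes $a$ of $e$ and $b$ of $f$, set
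$$g_{ab}=\mathbf i^{-|\pi|}\,w_{a,j}^\top A_\pi u_{b,j'},\qquad g_{ba}=\mathbf i^{-|\pi|}\,w_{b,j'}^\top A_{\bar\pi}u_{a,j}. \tag{Couplings}$$
These numbers are nonzero by (N2).

**Lemma 3.2.** *Energies of $e$ and $f$ are compatible along $\pi$ if and only if $\rho_ag_{ab}=\overline{\rho_bg_{ba}}$ for all $a,b$. Up to a common positive factor, there is at most one such pair of energies.*

*Proof.* By (1), the condition reads
$$\mathbf i^{-|\pi|}u_{a,j}^*R_jA_\pi u_{b,j'}=\mathbf i^{|\pi|}u_{a,j}^*[R_{j'}A_{\bar\pi}]^\top u_{b,j'}.$$
The $u_{a,j}$ form a basis, as do the $u_{b,j'}$, so this is (Compatibility). The condition also determines every ratio $\rho_a/\rho_b$. ∎

We will often obtain energies that agree only up to scalars. A cycle condition, like Kolmogorov's criterion for reversibility, removes these scalars.

**Lemma 3.3.** *Suppose symmetric positive-definite matrices $R_i$ and numbers $\lambda_{ij}>0$ satisfy*
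$$R_iA^{(ij)}=-\lambda_{ij}[R_jA^{(ji)}]^\top \tag{2}$$
*on every edge. For a walk $\pi$ from $i$ to $j$, let $\lambda_\pi$ be the product of these numbers along $\pi$. Then $\kappa_iR_i$ and $\kappa_jR_j$ are compatible along $\pi$ if and only if $\kappa_j=\lambda_\pi\kappa_i$. If $\lambda_\pi=1$ on every cycle, then the game is positive-negative definite.*

*Proof.* Induction gives $R_iA_\pi=(-1)^{|\pi|}\lambda_\pi[R_jA_{\bar\pi}]^\top$, which proves the first claim. Also $\lambda_{ji}=1/\lambda_{ij}$. If all cycle products equal one, then $\lambda_{ij}=\kappa_j/\kappa_i$ for some positive $\kappa$. The matrices $\kappa_iR_i$ then satisfy Definition 2.1. ∎

## 4 Resonance Between Three Edges

In this section, we show that compatible energies exist whenever three edges can be weakly coupled. We begin with a fact about $3\times3$ matrices, related to the results on diagonal shifts in [7].

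**Lemma 4.1.** *Let $H$ be a complex $3\times3$ matrix with nonzero off-diagonal entries. If $H+\Delta$ has real eigenvalues for every real diagonal $\Delta$, then $H_{\alpha\beta}H_{\beta\alpha}>0$ for $\alpha\ne\beta$, and*
$$|H_{12}H_{23}H_{31}|=|H_{21}H_{32}H_{13}|.$$

*Proof.* Let $m_{\alpha\beta}=H_{\alpha\beta}H_{\beta\alpha}$, and let $t,t'$ be the two triple products. Since $\det(H+\Delta)$ is always real, all principal minors of $H$ are real. Hence the diagonal entries, the $m_{\alpha\beta}$, and $t+t'$ are real. We may therefore give $H$ any real diagonal.

With diagonal $(0,0,s)$ and $s\to\infty$, two eigenvalues tend to $\pm\sqrt{m_{12}}$. Thus $m_{12}>0$, and likewise for the other pairs. It follows that $tt'>0$. Either $t'=\bar t$, and we are done, or $t,t'$ are real with the same sign. Replacing $H$ by $-H$ if necessary, assume they are positive.

Select $z_\alpha>0$ with $z_\alpha z_\beta=\sqrt{m_{\alpha\beta}}$, and give $H$ the diagonal $(z_1^2,z_2^2,z_3^2)$. By comparison with $zz^\top$, its characteristic polynomial is
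$$\mu^2(\mu-\|z\|^2)-\big(\sqrt t-\sqrt{t'}\big)^2.$$
If $t\ne t'$, this cubic is negative for $\mu\le\|z\|^2$ and has positive derivative afterwards. It then has two non-real roots, a contradiction. ∎

**Definition 4.2.** A *triad* consists of disjoint sets of agents $Q_1,Q_2,Q_3,S$ such that:

1. each $Q_\alpha$ induces a tree with a marked edge $e_\alpha$;
2. no edge joins two different sets $Q_\alpha$;
3. each agent in $S$ has at most one neighbor in each $Q_\alpha$;
4. for $\alpha\ne\beta$, exactly one agent in $S$ has neighbors in both $Q_\alpha$ and $Q_\beta$.

The *connecting path* from $e_\alpha$ to $e_\beta$ runs through $Q_\alpha$, this agent, and $Q_\beta$.

**Theorem 4.3 (Reciprocity).** *The three marked edges of a triad have energies that are compatible along all three connecting paths.*

We use first-order perturbation theory [8, Section II.2.3]. Suppose $\mu$ is a semisimple eigenvalue of $L_0$, with bases $U,V$ of right and left eigenvectors satisfying $V^\top U=I$. Then the eigenvalues of $L_0+\varepsilon L_1$ near $\mu$ are $\mu+\varepsilon\mu'+o(\varepsilon)$, where $\mu'$ ranges over the eigenvalues of $V^\top L_1U$.

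*Proof.* Restrict the game to $Q\cup S$, where $Q=Q_1\cup Q_2\cup Q_3$. Select one mode of each marked edge.

*Tuning.* Let $a$ be the selected mode of $e_\alpha$. Give the endpoints of $e_\alpha$ the rate $1/\omega_a$, and give the other agents of $Q_\alpha$ a small rate $\tau$. Write $D$ for the matrix of rates.

At $\tau=0$, the matrix $D\bar A$ on $Q_\alpha$ has the simple eigenvalue $\mathbf i$. For small $\tau$, this eigenvalue stays simple, and by neutrality it stays imaginary. Multiply all rates in $Q_\alpha$ by a factor $1+o(1)$ to make it exactly $\mathbf i$. We obtain vectors $u^\alpha,w^\alpha$ supported on $Q_\alpha$ with
$$\bar A_{QQ}u^\alpha=\mathbf iD^{-1}u^\alpha,\qquad (w^\alpha)^\top\bar A_{QQ}=\mathbf i(w^\alpha)^\top D^{-1},$$
which tend to $u_a,w_a$ as $\tau\to0$.

Solve these equations for the slow agents by a Neumann series. If $\sigma$ is the path in $Q_\alpha$ from an agent $v$ to the nearest endpoint $j$ of $e_\alpha$, the first term reaching $v$ gives
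$$u^\alpha_v=(\tau/\mathbf i)^{|\sigma|}\big(A_\sigma u_{a,j}+o(1)\big),\qquad (w_v^\alpha)^\top=(\tau/\mathbf i)^{|\sigma|}\big(w_{a,j}^\top A_{\bar\sigma}+o(1)\big). \tag{3}$$
In particular, $\nu_\alpha:=(w^\alpha)^\top D^{-1}u^\alpha\to2\omega_a$.

*Coupling.* Fix a small $\tau$ and any $\delta\in\mathbb R^3$. Multiply the rates in $Q_\alpha$ by $1+\varepsilon\delta_\alpha$, and give the agents in $S$ the rate $\varepsilon$. The resulting matrix is $L_0+\varepsilon L_1$, where
$$L_0=\begin{bmatrix}D\bar A_{QQ}&D\bar A_{QS}\\0&0\end{bmatrix}.$$
The eigenvalue $\mathbf i$ of $L_0$ is semisimple of multiplicity three. Its right eigenvectors are $(u^\beta,0)$, and the dual left eigenvectors are
$$\nu_\alpha^{-1}\big((w^\alpha)^\top D^{-1},\ \mathbf i^{-1}(w^\alpha)^\top\bar A_{QS}\big).$$
Since $L_1(u^\beta,0)=(\mathbf i\delta_\beta u^\beta,\bar A_{SQ}u^\beta)$, the first-order matrix is $\mathbf i(\operatorname{diag}\delta-H)$, where
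$$H_{\alpha\beta}=\nu_\alpha^{-1}(w^\alpha)^\top\bar A_{QS}\bar A_{SQ}u^\beta.$$
By neutrality, $\operatorname{diag}\delta-H$ has real eigenvalues for every $\delta$.

If $\pi$ is the connecting path from $e_\alpha$ to $e_\beta$, and $a,b$ are the selected modes, then (3) gives
$$H_{\alpha\beta}=-\frac{\tau^{|\pi|-2}}{2\omega_a}\big(g_{ab}+o(1)\big).$$
These entries are nonzero for small $\tau$. Apply Lemma 4.1 and let $\tau\to0$. For every choice of modes $a,b,c$ of $e_1,e_2,e_3$, we obtain
$$|g_{ab}g_{bc}g_{ca}|=|g_{ba}g_{cb}g_{ac}|. \tag{4}$$
We also obtain $g_{ab}g_{ba}>0$ for any two modes of different marked edges.

*Selecting weights.* We seek positive weights with $\rho_a|g_{ab}|=\rho_b|g_{ba}|$ for all modes of different marked edges. By (4), if this equation holds for two pairs in a triple $a,b,c$, then it holds for the third.

Fix a mode $c_0$ of $e_3$ with weight one. Select the weights on $e_1$ and $e_2$ so that the equation holds against $c_0$. It then holds between $e_1$ and $e_2$. For every other mode $c$ of $e_3$, select $\rho_c$ so that the equation holds against one mode of $e_1$. It then holds against all modes of $e_2$, and hence against all modes of $e_1$.

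Since $g_{ab}g_{ba}>0$, we conclude that $\rho_ag_{ab}=\overline{\rho_bg_{ba}}$. Lemma 3.2 completes the proof. ∎

We also need a variant in which the slow agent has a fast neighbor.

**Lemma 4.4.** *Suppose $G$ contains an induced spider with center $c$ and legs $(c,m_\alpha,l_\alpha)$, and a further agent $v$ whose only neighbor in the spider is $c$. For small $\theta>0$, let $\Gamma=(I-\theta X_{cv})^{-1}$. Then the edges $m_\alpha l_\alpha$ have energies that are compatible along the paths $(m_\alpha,c,m_\beta)$ after each $A^{(cm_\beta)}$ is replaced by $\Gamma A^{(cm_\beta)}$.*

*Proof.* Repeat the previous proof with $Q_\alpha=\{m_\alpha,l_\alpha\}$ and $S=\{c,v\}$. Give $c$ the rate $\varepsilon$, give $v$ the rate $\theta/\varepsilon$, and use $\varepsilon x_v$ as the coordinate of $v$. The lower-right block of $L_0$ becomes
$$L_S=\begin{bmatrix}0&A^{(cv)}\\ \theta A^{(vc)}&0\end{bmatrix}.$$
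For small $\theta$, it does not have the eigenvalue $\mathbf i$. In the left eigenvectors, $\mathbf i^{-1}\bar A_{QS}$ is replaced by $\bar A_{QS}(\mathbf iI-L_S)^{-1}$, and the $(c,c)$ block of this inverse is $\mathbf i^{-1}\Gamma$. This inserts $\Gamma$ into each coupling as claimed. The couplings remain nonzero for small $\theta$, so the rest of the proof is unchanged. ∎

## 5 Trees and Cycles

### 5.1 Trees

**Theorem 5.1.** *Every tree that is not a caterpillar is rigid.*

*Proof.* Select an agent $c$ such that at least three components of $G-c$ contain an edge. Any three edges in distinct components are the marked edges of a triad with $S=\{c\}$. Take the energies given by Theorem 4.3.

Let $\pi_\alpha$ be the path from $c$ to the nearest endpoint of $e_\alpha$. Let $T_\alpha$ be the matrix at $c$ that is compatible with the energy of $e_\alpha$ along $\pi_\alpha$. Substituting this relation into compatibility along $\bar\pi_\alpha\pi_\beta$ gives
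$$A_{\pi_\alpha}^\top T_\alpha^\top A_{\pi_\beta}=A_{\pi_\alpha}^\top T_\beta A_{\pi_\beta}.$$
Thus $T_\alpha^\top=T_\beta$ whenever $\alpha\ne\beta$. Since there are three indices, the $T_\alpha$ all equal one symmetric matrix $R_c$.

By Lemma 3.2, any two of the three edges determine $R_c$ up to a positive factor. We can pass between any two such triples by replacing one edge at a time. Hence, for a single $R_c$, every edge of $G-c$ has an energy compatible with $R_c$.

By concatenation, both matrices of each energy are compatible with $R_c$, so the energies agree wherever edges meet. This defines a positive-definite $R_j$ for every agent other than $c$ and the leaves adjacent to $c$.

For a non-leaf neighbor $m$ of $c$, the matrix $R_cX_{cm}=[A^{(mc)}]^\top R_mA^{(mc)}$ is symmetric positive-definite. The modes of $cm$ at $c$ are therefore $R_c$-orthogonal. Their eigenvalues are positive, so each mode $p$ has $p^\top R_cp>0$. Hence $R_c$ is positive-definite.

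It remains to treat a leaf $v$ adjacent to $c$. Select a spider centered at $c$, and let $R'_{m_\alpha}$ be given by Lemma 4.4. The computation above, with the modified matrices, gives a symmetric $T'$ satisfying
$$T'\Gamma A^{(cm_\alpha)}=-[R'_{m_\alpha}A^{(m_\alpha c)}]^\top.$$
Consequently, $E=R_c^{-1}T'\Gamma$ satisfies
$$EA^{(cm_\alpha)}=A^{(cm_\alpha)}\Lambda_\alpha,\qquad \Lambda_\alpha=R_{m_\alpha}^{-1}R'_{m_\alpha}.$$
By Lemma 3.1, $\Lambda_\alpha$ is positive and diagonal in the modes of $m_\alpha l_\alpha$. Moreover, $\Lambda_1\Phi=\Phi\Lambda_2$ for $\Phi=[A^{(cm_1)}]^{-1}A^{(cm_2)}$. In these modes $\Phi$ has no zero entry by (N2), so all diagonal entries of $\Lambda_1$ and $\Lambda_2$ equal some $\kappa>0$.

Thus $E=\kappa I$, and $R_c(I-\theta X_{cv})=T'/\kappa$ is symmetric. By Lemma 3.1, $R_c$ extends to an energy of $cv$. ∎

### 5.2 Cycles

**Theorem 5.2.** *A cycle of length $n\ge10$, with any number of leaves attached, is rigid.*

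*Proof.* Label the cycle by $\mathbb Z_n$ and let $e_t=\{t,t+1\}$. Three edges whose indices are cyclically at least three apart are the marked edges of a triad: take $S$ to contain one agent from each gap.

The energy that Theorem 4.3 assigns to $e_0$ is independent of the triad, up to a positive factor. Indeed, we can move from $(e_0,e_r,e_s)$ with $r<s$ to $(e_0,e_3,e_s)$, and then to $(e_0,e_3,e_{n-3})$. Each move retains $e_0$, a second edge, and their connecting path, so Lemma 3.2 applies. The same holds for every $e_t$.

Since $n\ge10$, both $(e_t,e_{t+3},e_{t+6})$ and $(e_t,e_{t+3},e_{t+7})$ give triads. Scale their energies to agree on the first two edges. The energies of $e_{t+6}$ and $e_{t+7}$ then agree at agent $t+7$, because both are compatible with the same matrix at agent $t+4$. As $t$ is arbitrary, we obtain matrices $R_t$ satisfying (2) on the cycle.

The energies from any one triad are positive multiples of these matrices at six agents. They are compatible along six arcs that together form the cycle. By Lemma 3.3, the product of the $\lambda_{ij}$ around the cycle is one. After rescaling, the $R_t$ satisfy Definition 2.1 on the cycle.

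Finally, let $v$ be a leaf attached to agent $0$. Use the triad
$$Q_1=\{0,v\},\quad Q_2=\{2,3\},\quad Q_3=\{5,\dots,n-2\},\quad S=\{1,4,n-1\},$$
with any marked edge in $Q_3$. By Lemma 3.2, we may scale its energies to agree with those of the cycle on the last two marked edges. The energy of $0v$ is then compatible with $R_2$ along $(0,1,2)$, so its matrix at agent $0$ is $R_0$. ∎

## 6 General Networks

We now combine trees and cycles. Call a set of agents *certified* if it lies in an induced tree that is not a caterpillar. By Theorem 5.1, the subgame on a certified set is positive-negative definite.

**Theorem 6.1.** *A network with $N\ge3$ is rigid if the following hold.*

- **(a)** *The neighbors of each non-leaf $c$ can be listed as $i_1,i_2,\dots$ so that $\{c,i_1,i_2\}$ is certified and, for each $t\ge3$, $\{c,i_r,i_s,i_t\}$ is certified for some $r<s<t$.*
- **(b)** *Each edge between non-leaves is the middle edge of a certified path on four agents.*
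- **(c)** *The real cycle space is spanned by induced cycles that are odd or have length at least ten.*

*Proof.* For a non-leaf $c$, condition (a) gives a symmetric positive-definite $R_c$ for which $R_cX_{ci_1}$ and $R_cX_{ci_2}$ are symmetric. By Lemmas 3.1 and 3.2, such a matrix is determined up to scale by any two edges at $c$. Induction along the list shows that $R_cX_{ci}$ is symmetric for every neighbor $i$.

Define the matrices at leaves by Lemma 3.1. The same uniqueness, together with (b), gives (2) on every edge.

Let $\pi$ be an induced cycle. If $|\pi|\ge10$, the matrices supplied by Theorem 5.2 are multiples of the $R_i$, so $\lambda_\pi=1$.

Suppose instead that $n=|\pi|$ is odd. The subgame on $\pi$ has a real matrix with imaginary eigenvalues, so its $n$th power has trace zero. Every closed walk of length $n$ in this subgame goes once around the cycle, and hence $\operatorname{tr}A_\pi+\operatorname{tr}A_{\bar\pi}=0$. Also, (2) gives $\operatorname{tr}A_\pi=-\lambda_\pi\operatorname{tr}A_{\bar\pi}$. By (N3), $\lambda_\pi=1$.

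By (c), $\log\lambda$ now sums to zero around every cycle, and Lemma 3.3 applies. ∎

### 6.1 Almost Every Network Is Rigid

**Theorem 6.2.** *The proportion of graphs on $N$ labeled agents that are connected and rigid for every $k\ge2$ tends to one as $N\to\infty$.*

*Proof.* Consider the following property: for every set of at most six agents, each pattern of adjacency to that set is realized by an agent outside it. A uniformly random graph fails this property with probability at most $(2N)^6(1-2^{-6})^{N-6}\to0$. A graph with the property is connected, and every induced copy of part of a spider extends to an induced spider, one agent at a time. This gives (b).

For (a), begin with two non-adjacent neighbors $i,j$ of $c$. Given another neighbor $l$, select neighbors $l',l''$ of $c$ that are not adjacent to each other or to $i,j,l$. The sets $\{c,i,j,l'\}$, $\{c,i,j,l''\}$ and $\{c,l',l'',l\}$ are certified. We may therefore append $l',l'',l$ to the list, omitting any that are already present.

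For (c), any four consecutive agents of a closed walk have a common neighbor. Passing through that neighbor shortens the walk and changes it by three triangles. Hence triangles span the cycle space. ∎

### 6.2 Networks Without Short Cycles

**Theorem 6.3.** *Suppose $N\ge3$ and $G$ has no cycle shorter than ten. If $G$ is a caterpillar, then it is flexible. Otherwise it is rigid.*

*Proof.* Caterpillars are treated in Theorem 7.2 and other trees in Theorem 5.1. Suppose $G$ has a cycle, and take a shortest one, of length $n$.

First suppose every agent is within distance one of this cycle. Then all agents off the cycle are leaves, since otherwise there would be a cycle of length at most $n/2+3<n$. Theorem 5.2 applies.

Otherwise $G$ contains a spider $Z$, with center $c$ on the cycle. We claim that every connected set $Y$ of at most four agents is certified. This gives (a) and (b), and (c) holds because induced cycles span the cycle space.

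Every ball of radius four in $G$ induces a tree. Let $\pi$ be a shortest path from $Y$ to $c$. If $|\pi|\le3$, then $Y\cup\pi\cup Z$ is connected and lies in such a ball.

If $|\pi|\ge4$, then $Y$ and $Z$ are disjoint and non-adjacent. Only the first two agents of $\pi$ can lie in or next to $Y$, and only the last four can lie in or next to $Z$. Together with these agents, each of $Y$ and $Z$ lies in a ball of radius four. Since $\pi$ is induced, $Y\cup\pi\cup Z$ again induces a tree.

In both cases this tree contains a spider, which proves the claim. ∎

Rigidity is also possible in sparse networks with many short cycles.

**Corollary 6.4.** *The $m\times n$ toroidal grid is rigid for $m,n\ge10$.*

*Proof.* Any three straight legs of length two from one agent form an induced spider, which gives (a) and (b). The rows, the columns, and the boundaries of rectangles with side lengths in $\{3,4\}$ are induced cycles of length at least ten. By inclusion–exclusion, each unit square is a signed sum of four such rectangles. This gives (c). ∎

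## 7 The Converse Fails on Caterpillars

We begin with the smallest case.

**Proposition 7.1.** *For $k=2$, the path on three agents is flexible.*

*Proof.* Let
$$A^{(12)}=A^{(13)}=I,\qquad A^{(21)}=-\begin{bmatrix}3&2\\1&3\end{bmatrix},\qquad A^{(31)}=-\begin{bmatrix}3&1\\2&3\end{bmatrix}.$$
For $s,t\ge0$ with $s+t=1$, the matrix $sX_{12}+tX_{13}$ has the distinct positive eigenvalues $3\pm\sqrt{(2s+t)(s+2t)}$. The matrix $X_{12}-X_{13}$ has non-real eigenvalues. Both properties persist under small changes to the payoffs.

By the first property, every $D_\eta\bar A$ has four distinct nonzero imaginary eigenvalues. Its rank is at most four, so it is diagonalizable. On a bipartite network, $K$ splits into two matrices of this form, so the game is robust by Proposition 2.3.

In a positive-negative definite game, $R_1(X_{12}-X_{13})$ would be symmetric. This contradicts the second property. ∎

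A bipartite graph is a *bipartite permutation graph* [13] if its sides can be ordered as follows: whenever $i<i'$, $j<j'$, and $ij',i'j$ are edges, so are $ij,i'j'$. Complete bipartite graphs qualify. So do caterpillars, since ordering along the spine leaves no such pair of crossing edges.

**Theorem 7.2.** *Every connected bipartite permutation graph with $N\ge3$ is flexible for every $k\ge2$.*

The construction uses the compound-matrix argument of Gantmacher and Krein [6].

*Proof.* By Proposition 7.1, we may assume $(N,k)\ne(3,2)$. List the strategies in the order of their agents and write
$$\bar A=\begin{bmatrix}0&B\\-C^\top&0\end{bmatrix}.$$
Call a position of $B$ or $C$ *allowed* if its two agents are adjacent. Call a minor *admissible* if all its diagonal positions are allowed. If some term of a minor uses only allowed positions, then removing inversions one at a time shows that the minor is admissible. Hence all other minors vanish.

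Place $q^{st}$ in each allowed position $(s,t)$. The diagonal term of an admissible minor has strictly the largest exponent, so all admissible minors are positive for large $q$. Thus the games in which all admissible minors of $B$ and $C$ are positive form a nonempty open set $\mathcal U$.

*Games in $\mathcal U$ are robust.* Let $r$ be the common rank of $B$ and $C$. Write $D_\eta=\operatorname{diag}(D_1,D_2)$ and set $W=D_1BD_2C^\top$. For $j\le r$, let $W^{[j]}$ be the matrix of $j\times j$ minors of $W$.

By the Cauchy–Binet formula, $W^{[j]}$ is nonnegative and nonzero. Its zero pattern is symmetric, and every nonzero row has a positive diagonal entry. After a permutation, it is therefore a direct sum of primitive matrices and a zero matrix. By the Perron–Frobenius theorem, its spectral radius is a positive semisimple eigenvalue, and no different eigenvalue has that modulus.

Order the eigenvalues $\mu_1,\mu_2,\dots$ of $W$ by decreasing modulus. Each product $\mu_1\cdots\mu_j$ is an eigenvalue of $W^{[j]}$ of largest modulus, so $\mu_1,\dots,\mu_r>0$.

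Suppose $\mu_j$ had a Jordan chain of length two, where $j\le r$ is the first index with that value. Wedging the chain with a basis of the invariant subspace for $\mu_1,\dots,\mu_{j-1}$ would give a Jordan chain for the spectral radius of $W^{[j]}$. Hence the nonzero eigenvalues of $W$ are semisimple.

The two diagonal blocks of $-(D_\eta\bar A)^2$ are $W$ and $D_2C^\top D_1B$, which have the same Jordan blocks at nonzero eigenvalues. Thus $D_\eta\bar A$ has $2r$ nonzero eigenvalues, all imaginary and semisimple. Its rank is $2r$, so it is diagonalizable. As before, $K$ splits into two such matrices, and the game is robust.

*Most games in $\mathcal U$ are not positive-negative definite.* Let $M\ge N-1$ be the number of edges, so that $\dim\mathcal U=2k^2M$. A positive-negative definite game is specified by one matrix per edge and by the $R_i$ up to a common factor. These games form a semialgebraic set of dimension at most $k^2M+Nk(k+1)/2-1$. Its codimension is at least
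$$\frac{(k-1)\,(k(N-2)-2)}2>0.$$
It is therefore nowhere dense, and some nonempty open subset of $\mathcal U$ avoids it. ∎

## 8 Comparison with Optimistic Variants

Optimistic gradient descent updates
$$x^{t+1}=x^t+2D_\eta\bar Ax^t-D_\eta\bar Ax^{t-1}. \tag{OptGD}$$
On a rigid network, it tolerates arbitrary small learning rates in exactly the same nondegenerate games.

**Corollary 8.1.** *For a nondegenerate game on a rigid network, the following are equivalent.*

1. *The game is positive-negative definite.*
2. *(AltGD) has $O(1/T)$ time-average convergence for all sufficiently small rates and all initial conditions.*
3. *(OptGD) converges to a Nash equilibrium for all sufficiently small rates and all initial conditions.*

*If they fail, both algorithms diverge exponentially from almost every initial condition for some arbitrarily small rates.*

*Proof.* Proposition 2.3 and rigidity give the claims about (AltGD). For an eigenvalue $\zeta$ of $D_\eta\bar A$, the multipliers of (OptGD) solve $\mu^2-(1+2\zeta)\mu+\zeta=0$.

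In a positive-negative definite game, $D_\eta\bar A$ is diagonalizable with eigenvalues $\zeta=\mathbf is$. For $0<|s|<1/2$, we have $|\mu|^2=\frac12\pm\sqrt{\frac14-s^2}<1$. The component in $\ker\bar A$ is constant, so the iterates converge to an equilibrium.

Otherwise the game is not neutral. Since $D_\eta\bar A$ has trace zero, for some $\eta$ it has an eigenvalue $\zeta$ with positive real part. With rates $h\eta$, one multiplier is $1+h\zeta+O(h^2)$, which has modulus greater than one for all small $h>0$. ∎

## 9 Conclusion

On almost every network, positive-negative definite games are the only nondegenerate games in which alternating or optimistic gradient descent converges for all small, individually selected learning rates. Among networks without short cycles, caterpillars are the only exceptions.

We have not classified all networks with short cycles. For instance, our theorems do not decide complete graphs on three or more agents. We also make no claim for degenerate games or for agents with different numbers of strategies.
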